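# Zero-Gradient-Sum Optimization Tolerates a Changing Hessian Only with Rescaled Linear Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which coupling laws keep zero-gradient-sum (ZGS) optimization convergent when the Hessians change at an unknown rate. In dimension at least three, with a Hessian shared by all agents, a coupling works on every network exactly when it has the form $g(z)Az$, with $g>0$ scalar and $A$ a fixed symmetric positive definite matrix. With distinct Hessians, it must be linear. Every other coupling admits a periodic orbit. The results explain a recent corrigendum that introduced norm-normalized signum functions into a predefined-time ZGS algorithm. For a shared Hessian, the normalized algorithm is shown to meet its deadline however fast that Hessian changes. The componentwise version can fail on every network, for all gains, once the condition number exceeds $3+2\sqrt2$. This constant is sharp on every network in the plane and, for the signum term with two agents, in every dimension.

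## I. Introduction

Distributed optimization asks a network of agents to minimize a sum of private costs through exchanges between neighbors. The ZGS scheme of Lu and Tang [1] holds the sum of the local gradients at zero while a coupling term drives the states together. Only primal states are transmitted, and a nonlinear coupling can make the convergence time finite.

For time-varying costs, exact tracking is usually obtained with a signum coupling [2]–[5]. The guarantees in these works are sufficient conditions for particular couplings, with gains that must dominate the time variation of the gradients or Hessians.

Zhang, Guo and Zhou [6] gave a ZGS algorithm of this kind with a predefined settling time, assuming identical Hessians. Their corrigendum uses the normalized map $z/\|z\|$ in the time-varying algorithm, while their static algorithm remains componentwise. Both couplings are odd and point into the same half-space as $z$, which suffices for static costs. This raises a question that does not appear to have been studied: *is the normalization needed only by the proof, or by the algorithm itself, and what else could replace it?*

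**Table I. Comparison with existing time-varying results**

| Work | Hessians | Information on time variation | Result |
|---|---|---|---|
| [3] | Distinct | Bound on $\partial_t\nabla f_i$ enters the gain | One coupling suffices |
| [5] | Distinct, estimated over the network | Bound on $\dot H_i$, or exchange of its size | One design suffices |
| [6] | Shared | Bound on $\partial_t\nabla f_i$ enters the gain | One coupling suffices |
| This paper | Shared or distinct | No bound on $\dot H_i$ | All couplings classified |

The contributions are the following.

1. For $n\ge3$, the couplings that tolerate a changing shared Hessian are the rescaled linear ones (Theorem 1). For distinct Hessians they are the linear ones (Theorem 2). Discontinuous and inhomogeneous couplings are covered.
2. The normalized algorithm of [6] achieves predefined-time tracking with no bound on the rate of the Hessian (Theorem 3). Sharing the Hessian is essential for this (Corollary 1).
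3. The componentwise version has critical condition number $3+2\sqrt2$ in the cases listed in Theorem 4. On large rings in high dimension, the critical value tends to one (Theorem 5).

## II. Notations and Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$, and SPD means symmetric positive definite. The maps $\mathrm{sgn}$ and $\mathrm{sig}^\alpha(z)=|z|^\alpha\mathrm{sgn}(z)$ act componentwise. Their normalized versions are $\mathrm{SGN}(z)=z/\|z\|$ and $\mathrm{SIG}^\alpha(z)=\|z\|^\alpha\mathrm{SGN}(z)$. Following Filippov, $\mathrm{sgn}(0)=[-1,1]$ in each coordinate, and $\mathrm{SGN}(0)$ is the closed unit ball. Differential equations hold almost everywhere.

Graphs are undirected and connected, with $N\ge2$ nodes, $m$ edges, weights $a_{ij}$, least positive weight $\underline a$, Laplacian $\mathcal L$ and algebraic connectivity $\lambda_2$. Put $a(S,T)=\sum_{i\in S,j\in T}a_{ij}$. A sum over $e$ counts each edge once.

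**Lemma 1** (Blaschke–Kakutani theorem; see [7], [8]). *Consider a norm on $\mathbb R^d$, $d\ge3$. If every hyperplane through the origin is the range of a linear projection of norm one, then the norm comes from an inner product.*

**Lemma 2** ([9]). *On a node set $S$, there are numbers $u_{ij}=-u_{ji}$ with $|u_{ij}|\le a_{ij}$ and $\sum_{j\in S}u_{ij}=\delta_i$ if and only if $\sum_{i\in S}\delta_i=0$ and $\sum_{i\in T}\delta_i\le a(T,S\setminus T)$ for all $T\subset S$.*

**Lemma 3.** *(a) If $H$ is SPD with condition number at most $\kappa$, the angle between $z\neq0$ and $Hz$ is at most $\arcsin\rho$, where $\rho=(\kappa-1)/(\kappa+1)$.*

*(b) For $z\ne0$, $M>0$ and $r=y-Mz$, the symmetric matrix*
$$\mathcal H_M(z,y)=MI+\frac{rz^T+zr^T-(r^Tz)I}{\|z\|^2}$$
*maps $z$ to $y$, and its eigenvalues lie within $\|r\|/\|z\|$ of $M$. If $z(t),y(t)$ are Lipschitz, have a common period and satisfy $z^Ty>0$, then $\mathcal H_M(z(t),y(t))$ is Lipschitz, periodic and SPD for large $M$.*

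*Proof.* (a) If $M$ is the midpoint of the spectrum, then $\|Hz-Mz\|\le\rho M\|z\|$.

(b) Write $u=z/\|z\|$ and $r/\|z\|=\alpha u+q$ with $q\perp u$. Then
$$\mathcal H_M-MI=\alpha(2uu^T-I)+qu^T+uq^T.$$
This matrix sends $u$ to $\alpha u+q$, and its eigenvalues belong to $\{\pm(\alpha^2+\|q\|^2)^{1/2},-\alpha\}$. Finally, $\|r\|<M\|z\|$ is equivalent to $\|y\|^2<2Mz^Ty$. ∎

## III. Problem Formulation

Agent $i$ has a state $x_i\in\mathbb R^n$ and a cost
$$f_i(x,t)=\tfrac12x^TH_i(t)x-b_i(t)^Tx .$$
The agents seek the minimizer $x^*(t)$ of $\sum_if_i$.

**Assumption 1.** $H_i$ and $b_i$ are locally Lipschitz, and $H_i$ is symmetric with $0<\psi I\le H_i(t)\le\Psi I$. Put $\kappa=\Psi/\psi$ and $\rho=(\kappa-1)/(\kappa+1)$.

**Assumption 2.** The drifts $w_i=-\frac{d}{dt}[\nabla f_i(x^*(t),t)]$ satisfy $\|w_i\|\le\omega$.

**Assumption 3** (imposed only where stated). $H_i(t)=H(t)$ for all $i$.

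**Remark 1.** Under Assumption 3, $w_i=\dot b_i-\frac1N\sum_j\dot b_j$, so neither $\dot H$ nor $\dot x^*$ is restricted. In [6], the Hessians are identical and $\partial_t\nabla f_i$ is bounded. If these conditions hold at all points, the costs are quadratic with constant $H$. If they hold only at the agents' states, they become conditions on the solution. That reading is treated in Section V.

The algorithm of [6], with a general coupling, is
$$
\begin{aligned}
H_i\dot x_i&=-\mathcal R(s_i)-\sum_jv_{ij}-\partial_t\nabla f_i(x_i,t),\\
s_i&=\nabla f_i(x_i,t)+\int_0^t\sum_jv_{ij}\,d\tau,\qquad v_{ij}=-v_{ji}\in\Phi_{ij}(x_i-x_j).
\end{aligned}\tag{1}
$$
Here $\mathcal R(s)=\frac{1}{2p\eta T_m}e^{\|s\|^{2p}}\mathrm{sig}^{1-2p}(s)$, with $0<p<\frac12$, $0<\eta<1$ and $T_m>0$.

For gains $\mu>0$ and $c\ge0$, put $K=\frac{2c}{p(1-\eta)T_m}$. The *normalized algorithm* of [6] uses
$$\Phi_{ij}(z)=\mu a_{ij}\,\mathrm{SGN}(z)+Ka_{ij}^{1-p}e^{(a_{ij}\|z\|^2)^p}\,\mathrm{SIG}^{1-2p}(z).\tag{2}$$
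The *componentwise algorithm* uses (2) with $\mathrm{sgn}$ and $\mathrm{sig}$ in place of $\mathrm{SGN}$ and $\mathrm{SIG}$.

**Definition 1.** A *coupling* is an odd, locally bounded set-valued map $\Phi$ with closed graph and nonempty convex values, such that $z^Tv>0$ whenever $z\ne0$ and $v\in\Phi(z)$.

**Definition 2.** A coupling is *tolerant* if, with $\Phi_{ij}=a_{ij}\Phi$, every solution of (1) satisfies $x_i-x^*\to0$ for all $i$. This must hold on every graph and for every problem satisfying Assumptions 1–3 with $\omega=0$ and any $\psi,\Psi$. It is *fully tolerant* if the same holds without Assumption 3.

**Lemma 4.** *(a) Solutions of (1) extend to all $t\ge0$. For $t\ge\eta T_m$, the variables $y_i=H_i(x_i-x^*)$ satisfy*
$$\dot y_i=-\sum_jv_{ij}+w_i,\qquad \sum_iy_i=0.\tag{3}$$

*(b) Conversely, let $H_i$ satisfy Assumption 1, and let $x_i$ be locally Lipschitz. Suppose $y_i=H_ix_i$ satisfies (3) for $t\ge0$, with $v_{ij}$ as in (1) and $\|w_i\|\le\omega$. Then $(x_i)$ solves (1) for a problem satisfying Assumptions 1 and 2 with these Hessians and $x^*\equiv0$.*

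*Proof.* (a) Differentiation gives $\dot s_i=-\mathcal R(s_i)$. Since $s^T\mathrm{sig}^{1-2p}(s)\ge\|s\|^{2-2p}$, we have $\frac d{dt}e^{-\|s_i\|^{2p}}\ge1/(\eta T_m)$ while $s_i\ne0$. Thus $s_i=0$ from time $\eta T_m$ on, as in [6].

Since $y_i=\nabla f_i(x_i,t)-\nabla f_i(x^*,t)$, we have $\dot y_i=-\mathcal R(s_i)-\sum_jv_{ij}+w_i$ and $\sum y_i=\sum s_i$. This gives (3).

The coupling contributes $-2\sum_e(x_i-x_j)^Tv_{ij}\le0$ to the derivative of $E=\sum y_i^TH_i^{-1}y_i$. Hence $\dot E\le C(1+E)$ on bounded intervals, which excludes finite escape.

(b) Take $b_i=y_i(0)+\int_0^tw_i$. By (3), $\sum w_i=0$, so $\sum b_i=0$ and $x^*=0$. The drifts are the given $w_i$, and $s_i=y_i-b_i+\int_0^t\sum_jv_{ij}\equiv0$. Differentiating this identity gives (1). ∎

## IV. Main Results

### A. Classification of Couplings

**Theorem 1.** *Let $n\ge3$. A coupling $\Phi$ is tolerant if and only if there is an SPD matrix $A$ such that*
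$$\Phi(z)\subset\{gAz:g>0\}\quad\text{for all }z\ne0.\tag{4}$$
*If (4) fails, there is a two-agent problem with a shared periodic Hessian, $\omega=0$ and $x^*\equiv0$ for which (1) has a periodic solution that never reaches $x^*$.*

Necessity rests on the following alternative.

**Lemma 5.** *Let $\Phi$ be a coupling on $\mathbb R^d$, $d\ge3$. Either (4) holds for some SPD matrix $A$, or there are Lipschitz functions $z,y$ with a common period such that*
$$\dot y\in-\Phi(z),\qquad z(t)^Ty(t)>0\ \text{ for all }t.\tag{5}$$

*Proof.* Call $(z,v)$ a *pair* if $z\ne0$ and $v\in\Phi(z)$. A *move* replaces $y$ by $y'=y-\tau v$, where $\tau>0$, $(z,v)$ is a pair and $z^Ty'>0$. Since $z^Tv>0$, the functional $z^T$ is then positive on the whole segment $[y,y']$. A *path* is a finite sequence of moves.

**Step 1: The available directions span.** Fix $y\ne0$. We claim that the vectors $v$ from pairs with $z^Ty>0$ span $\mathbb R^d$.

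Otherwise, take $q\ne0$ orthogonal to all of them, with its sign chosen so that $q^Ty\ge0$. Then $q\perp\Phi(q+\varepsilon y)$ for every $\varepsilon>0$. Local boundedness and the closed graph give some $v\in\Phi(q)$ with $q^Tv=0$. This contradicts Definition 1.

**Step 2: Bounded orbits force (4).** For a pair $(z,v)$ and $0<\theta<1$, put
$$T=I-\theta\,\frac{vz^T}{z^Tv}.\tag{6}$$
The pair $(-z,-v)$ gives the same matrix, and $z^TTy=(1-\theta)z^Ty$. Therefore either $Ty=y$, or passing from $y$ to $Ty$ is a move.

Let $\mathcal S$ consist of $I$ and all finite products of such matrices. The set
$$W=\{y:\mathcal Sy\text{ is bounded}\}$$
is an $\mathcal S$-invariant subspace. If it contains $y\ne0$, it contains every $y-Ty$, so $W=\mathbb R^d$ by Step 1.

In that case $|y|=\sup_{S\in\mathcal S}\|Sy\|$ is a norm in which every $T$ is nonexpansive. Letting $\theta\to1$ shows that the projection onto $z^\perp$ along $v$ has norm one. Every hyperplane through the origin is some $z^\perp$, so Lemma 1 gives $|y|^2=y^TA^{-1}y$ with $A$ SPD.

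A norm-one projection in an inner product space is orthogonal. Hence $A^{-1}v$ annihilates $z^\perp$, that is, $v=gAz$. Since $z^Tv>0$, we have $g>0$, and (4) holds.

**Step 3: Unbounded orbits give a closed path.** Suppose $W=\{0\}$. From every nonzero point, paths then reach arbitrarily large norms.

They also reach arbitrarily small norms. Choose pairs $(z_k,v_k)$, $1\le k\le d$, with $z_k\perp v_1,\dots,v_{k-1}$. The matrix $[z_k^Tv_l]$ is triangular with positive diagonal, so the $z_k$ form a basis. Apply (6) with $\theta=1$ in the order $k=d,\dots,1$. The map with index $k$ makes $z_k^Ty$ zero, and the later maps keep it zero. The product therefore vanishes, and it is arbitrarily small for $\theta$ near one.

For unit vectors, write $y\to y'$ if some path from $y$ to $y'$ has directions spanning $\mathbb R^d$. Every unit vector has a successor. Indeed, first make $d$ short moves in independent directions, using Step 1. Then enter the open unit ball, head for a large norm, and stop on reaching the sphere.

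For fixed $y'$, the set $\{y:y\to y'\}$ is open in the sphere. To see this, write $y=y'+\sum\tau_kv_k$. Small changes in the $\tau_k$ preserve the strict inequalities defining the moves, and the resulting starting points fill a neighborhood of $y$.

These open sets cover the sphere. A finite subcover yields a finite set of unit vectors, each with a successor in that set. Following successors gives a closed path
$$y_k=y_{k-1}-\tau_kv_k,\qquad k=1,\dots,\ell,\qquad y_\ell=y_0,$$
whose pairs $(z_k,v_k)$ have spanning directions.

**Step 4: The closed path gives (5).** Hold $z=z_k$ and $\dot y=-v_k$ for a time $\tau_k'$. Then move $z$ linearly to $z_{k+1}$ in time $\varepsilon$, with indices taken cyclically. During this transition, let $-\dot y$ be the least-norm element of $\Phi(z)$, which is bounded and measurable.

The transitions displace $y$ by a total of $O(\varepsilon)$, independently of the $\tau'_k$. Since the $v_k$ span, some choice $\tau_k'=\tau_k+O(\varepsilon)$ closes the curve again. Both $z_k^Ty_k$ and $z_{k+1}^Ty_k$ are positive, so $z^Ty>0$ throughout when $\varepsilon$ is small. ∎

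*Proof of Theorem 1.* Suppose (4) fails, and take $z,y$ from Lemma 5. On one edge of unit weight, set
$$x_1=-x_2=z/2,\qquad H=\mathcal H_M(z/2,y),$$
with $M$ large. Then $y_1=-y_2=y$ satisfies (3) with $w_i=0$. Lemmas 3 and 4 give the periodic solution.

Suppose (4) holds, and put $V=\frac12\sum y_i^TA^{-1}y_i$. On an edge, write $z=x_i-x_j$, so that $y_i-y_j=Hz$. If $z\neq0$, then $v_{ij}=a_{ij}gAz$, and
$$(y_i-y_j)^TA^{-1}v_{ij}=a_{ij}g\,z^THz\ge\frac{\psi}{\|A\|}z^Tv_{ij}.$$
Thus $\dot V\le-\frac{\psi}{\|A\|}\sum_ez^Tv_{ij}\le0$ for $t\ge\eta T_m$.

If $V$ had a positive limit, the largest edge difference $\|z\|$ would stay in a compact subset of $(0,\infty)$. On such a set, $z^Tv$ has a positive lower bound by Definition 1. This would force $V\to-\infty$. Hence $V\to0$. ∎

**Theorem 2.** *Let $n\ge3$. A coupling is fully tolerant if and only if $\Phi(z)=\{Az\}$ for an SPD matrix $A$. Every other coupling has, for some problem on the three-node path with $\omega=0$, a periodic solution that never reaches $x^*$.*

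*Proof.* For the linear coupling, stack the $y_i$ into $\mathbf y$ and put $V=\frac12\mathbf y^T(\mathcal L^+\otimes A^{-1})\mathbf y$, where $\mathcal L^+$ is the pseudoinverse. This function is positive definite on $\sum y_i=0$. By (3),
$$\dot V=-\sum y_i^TH_i^{-1}y_i\le-\|\mathbf y\|^2/\Psi,$$
so convergence is exponential.

For necessity, apply Lemma 5 to the coupling $\Phi(z_1)\times\Phi(z_2)$ on $\mathbb R^{2n}$.

**Step 1: The first alternative implies linearity.** Suppose the product satisfies (4) with a block matrix $[A_{kl}]$. Oddness and convexity give $0\in\Phi(0)$, so taking $z_2=0$ shows $A_{21}=0=A_{12}$. Now fix $z_2\ne0$ and $v_2\in\Phi(z_2)$. The equation $v_2=gA_{22}z_2$ determines $g$. Hence $\Phi(z_1)=\{gA_{11}z_1\}$ for every $z_1$, with this one value of $g$.

**Step 2: The second alternative gives a periodic solution.** We have periodic functions with $\dot y_k\in-\Phi(z_k)$, $k=1,2$, and
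$$q(t)=z_1^Ty_1+z_2^Ty_2>0.$$
After a small constant translation of $(y_1,y_2)$, we may assume that $y_1(t)$ and $y_2(t)$ are always independent. Indeed, dependent pairs have the form $(u,\lambda u)$ or $(\lambda u,u)$. The bad translations thus lie in two locally Lipschitz images of $\mathbb R^{n+2}$, which are null sets because $n+2<2n$.

Let $x_3(t)$ be the least-norm solution of
$$x_3^Ty_k=q/3-z_k^Ty_k,\qquad k=1,2.$$
It is periodic and Lipschitz. Put $x_k=x_3+z_k$ for $k=1,2$, and $y_3=-y_1-y_2$. Then $x_i^Ty_i=q/3>0$ for all three nodes.

With $H_i=\mathcal H_M(x_i,y_i)$ and $M$ large, equation (3) holds with $w_i=0$ on the unit-weight path with center 3. Lemma 4(b) completes the proof. ∎

**Remark 2.** The sufficiency arguments use standard quadratic Lyapunov functions, and the new content is necessity. In Lemma 5, the invariant norm is the construction of Rota and Strang [10]. The finite-cover argument is the one used for acyclic preferences in [11].

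**Remark 3.** The scalar factor in (4) accommodates (2), but $\mathrm{sig}^\alpha$ violates (4) for every positive $\alpha\ne1$. By Theorem 2, no fully tolerant coupling guarantees finite-time convergence.

### B. Predefined-Time Tracking Without a Hessian Rate Bound

Let $\vartheta=0$ for the normalized algorithm and $\vartheta=\arccos(n^{-1/2})$ for the componentwise algorithm. Define
$$\gamma=\cos(\vartheta+\arcsin\rho).$$
In the first case, $\gamma=2\sqrt\kappa/(\kappa+1)$ is always positive. In the second, $\gamma>0$ exactly when $\rho^2<1/n$.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\gamma>0$, and*
$$\mu\ge\frac{(N-1)\omega}{\gamma\underline a},\qquad c\ge\frac{\Psi}{4\gamma\lambda_2}\Big(1+\frac{p\ln m}{e}\Big).\tag{7}$$
*Then every solution satisfies $x_i(t)=x^*(t)$ for all $i$ and all $t\ge T_m$.*

*Proof.* **Step 1: An edge inequality.** For $z\ne0$, each of the two terms of the coupling makes an angle at most $\vartheta$ with $z$. Only the componentwise case needs proof.

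Let $u\in\mathrm{sgn}(z)$ or $u=\mathrm{sig}^{1-2p}(z)$. Then $z^Tu=\sum|z_k||u_k|$, and one reordering makes both $(|z_k|)$ and $(|u_k|)$ nonincreasing. Both are then nonnegative combinations of the vectors $(1,\dots,1,0,\dots,0)$, whose pairwise cosines are at least $n^{-1/2}$. Bilinearity and the triangle inequality give $z^Tu\ge n^{-1/2}\|z\|\|u\|$. Moreover, $\|u\|\ge1$ in the first case and $\|u\|\ge\|z\|^{1-2p}$ in the second.

For an edge, put $d_e=y_i-y_j=H(x_i-x_j)$ and $\zeta_e=a_{ij}\|d_e\|^2/\Psi^2$. Let $h(\zeta)=e^{\zeta^p}\zeta^{1-p}$. Lemma 3(a) and $\|x_i-x_j\|\ge\|d_e\|/\Psi$ give
$$d_e^Tv_{ij}\ge\gamma\mu a_{ij}\|d_e\|+\gamma K\Psi h(\zeta_e).$$

For $t\ge\eta T_m$, we have $y_i=\frac1N\sum_j(y_i-y_j)$, so $\sum_i\|y_i\|\le(N-1)\sum_e\|d_e\|$. By (3) and (7), $V=\frac12\sum\|y_i\|^2$ satisfies
$$\dot V\le-\gamma K\Psi\sum_eh(\zeta_e).$$

**Step 2: The settling time.** The ratio $h(\zeta)/\zeta$ decreases on $(0,1]$ and has its global minimum $e$ at $1$. Also, $h$ is convex on $[1,\infty)$ with $h'(1)=e$. The function equal to $e\zeta$ on $[0,1]$ and to $h$ afterwards is therefore a convex minorant of $h$.

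Put $Z=\sum\zeta_e$. Use the monotone ratio when $Z\le1$, and Jensen's inequality for the minorant otherwise. This gives
$$\sum_eh(\zeta_e)\ge G(Z):=\begin{cases}h(Z),&Z\le1,\\ eZ,&1\le Z\le m,\\ m\,h(Z/m),&Z\ge m.\end{cases}$$
The function $G$ is increasing, and $\int_0^\infty dZ/G(Z)=1/p+(\ln m)/e$.

Since $U=2\lambda_2V/\Psi^2\le Z$, we obtain $\dot U\le-(2\lambda_2\gamma K/\Psi)G(U)$. Thus $U$ reaches zero, and stays there, within a further time
$$\frac{\Psi}{2\lambda_2\gamma K}\Big(\frac1p+\frac{\ln m}{e}\Big)\le(1-\eta)T_m.\qquad∎$$

**Remark 4.** The averaging step in [6] would require $h$ to be convex, whereas $h$ is concave near zero. The logarithmic term in (7) is the cost of avoiding that step.

**Corollary 1.** *For each $n\ge3$ there is $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and $\omega>0$, then for all gains the normalized algorithm has a periodic solution that never reaches $x^*$, for some three-agent problem satisfying Assumptions 1 and 2.*

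*Proof.* Take the periodic $x_i,H_i$ from Theorem 2 for $\Phi=\mathrm{SGN}$. Let $\kappa_0$ be the ratio of the extreme eigenvalues of the $H_i(t)$ over all $i$ and $t$. Choose $\lambda>0$ so that the spectra of $\lambda H_i$ lie in $[\psi,\Psi]$.

Use the states $\delta x_i(\sigma t)$ and Hessians $\lambda H_i(\sigma t)$, where $\sigma=\mu/(\lambda\delta)$. They satisfy (3) for the coupling (2) if $w_i$ is the sum of the $\mathrm{SIG}$ terms at node $i$. These drifts are $O(\delta^{1-2p})$, so Lemma 4(b) applies for small $\delta$. ∎

### C. Critical Condition Number of the Componentwise Algorithm

Put $\kappa^*=3+2\sqrt2\approx5.83$. This is the condition number at which $\rho^2=1/2$.

**Theorem 4.** *Let $n\ge2$, and consider the componentwise algorithm on problems satisfying Assumptions 1–3.*

*(a) If $\kappa>\kappa^*$ and $\omega>0$, then on every graph and for all gains, some problem has a periodic solution with $x_i(t)\ne x^*(t)$ for all $i,t$.*

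*(b) If $\kappa<\kappa^*$ and $n=2$, then on every graph the gains (7) give convergence by time $T_m$.*

*(c) If $\kappa<\kappa^*$, $N=2$, $c=0$ and $\mu a_{12}(1-2\rho^2)>\omega$, then every solution converges in finite time, whatever $n$ is.*

*Proof.* Part (b) follows from Theorem 3.

For (c), let $t\ge\eta T_m$, $y=y_1=-y_2$ and $z=x_1-x_2=2H^{-1}y$. Let $F$ be the set of coordinates $k$ with $y^{(k)}z^{(k)}\le0$, and let $y_F$ be the restriction of $y$ to $F$. By Lemma 3(a),
$$\sqrt{1-\rho^2}\,\|y\|\|z\|\le y^Tz\le\|y_{F^c}\|\|z\|,$$
so $\|y_F\|\le\rho\|y\|$. The cubic function $V=\frac13\sum_k|y^{(k)}|^3$ therefore satisfies
$$\dot V\le-\mu a_{12}\big(\|y\|^2-2\|y_F\|^2\big)+\omega\|y\|^2\le-\big(\mu a_{12}(1-2\rho^2)-\omega\big)(3V)^{2/3}.$$
This proves (c). Part (a) takes two steps.

**Step 1: A sparsest cut keeps two clusters together.** Choose a nonempty proper set $S$ minimizing $a(S,S^c)/(|S||S^c|)$, and put $C=a(S,S^c)$. For $\emptyset\ne T\subsetneq S$,
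$$a(T,T^c)\ge C\frac{|T|(N-|T|)}{|S||S^c|}>C\frac{|T|}{|S|}.$$
Hence the numbers $\delta_i=C/|S|-a(\{i\},S^c)$, $i\in S$, sum to zero and satisfy all nontrivial inequalities of Lemma 2 strictly. The feasible vectors in that lemma form a symmetric convex set. This set thus contains a neighborhood of the segment $[-\delta,\delta]$ in the zero-sum space. The same argument applies to $S^c$.

Let $\chi_i=|S^c|/N$ on $S$, let $\chi_i=-|S|/N$ on $S^c$, and put $\nu=N/(|S||S^c|)$. Consider the states $x_i=\chi_iz$, and use one $\sigma\in\mathrm{sgn}(z)$ on all cut edges. Let $J=\sum_{i\in S,j\notin S}v_{ij}$. For $i\in S$,
$$J/|S|-\sum_{j\notin S}v_{ij}=\mu\delta_i\sigma+O(\|z\|^{1-2p}),$$
and these vectors sum to zero.

Internal edges may carry any value in $\mu a_{ij}[-1,1]^n$. For small $z$, apply Lemma 2 in each coordinate and on both sides of the cut. It supplies internal values such that
$$\sum_jv_{ij}=\nu\chi_iJ\quad\text{for all }i.\tag{8}$$
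Taking the least-norm values makes this choice measurable.

**Step 2: The signs average to zero.** Put $\xi=(1,1,0,\dots,0)^T$ and $\xi'=(1,-1,0,\dots,0)^T$. Since $\rho^2>1/2$, there is $\beta_0>1$ with $\beta_0/\sqrt{1+\beta_0^2}<\rho$.

Let $\beta(t)$ be a trapezoidal wave of period $T_0$, with equally long plateaus at $\pm\beta_0$ and ramps occupying a fraction $\varepsilon$ of the period. Set
$$z(t)=\varepsilon(\xi+\beta(t)\xi').$$
On the plateaus, take $\sigma=\pm\xi'\in\mathrm{sgn}(z)$. These contributions cancel, so the mean $\bar J$ of $J$ is $O(\varepsilon^{1-2p})$, uniformly in $T_0$. Fix $\varepsilon$ so small that (8) applies and $\|\bar J\|\le\omega$.

With $M=(\Psi+\psi)/2$, define the periodic function
$$y(t)=M\varepsilon\xi-\nu\int_0^t(J-\bar J)\,d\tau .$$
It stays within $O(T_0)$ of $M\varepsilon\xi$, and
$$\frac{\|M\varepsilon\xi-Mz\|}{M\|z\|}=\frac{|\beta|}{\sqrt{1+\beta^2}}\le\frac{\beta_0}{\sqrt{1+\beta_0^2}}<\rho .$$
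For small $T_0$, Lemma 3(b) places the spectrum of $H=\mathcal H_M(z,y)$ in $[\psi,\Psi]$. By (8), the functions $x_i=\chi_iz$, $y_i=\chi_iy$ and $w_i=\nu\chi_i\bar J$ satisfy (3). Since $|\nu\chi_i|\le1$, Lemma 4(b) applies. ∎

**Remark 5.** Cut conditions for signum coupling appear in [12], [13], where they lead to gains that guarantee agreement. Theorem 4(a) gives an obstruction that no gain removes. When $c=0$, rescaling states and time by the same factor makes the Hessian in this example vary arbitrarily slowly.

Part (c) does not extend to all networks.

**Theorem 5.** *Let $\kappa>1$ and $\omega>0$, and let $q\ge3/\rho^2$ be prime. Consider the unit-weight ring with $N=q^2$ nodes, in dimension $n=q^3(q+1)$. For all gains, the componentwise algorithm has a solution that does not converge to $x^*$, for some problem satisfying Assumptions 1–3.*

*Proof.* **Step 1: Matrices near the identity with balanced signs.** Orient the ring cyclically and label its edges by the points of the affine plane $\mathbb F_q^2$. Label the $n$ coordinates by pairs $(k,L)$ of a point and a line. For small $\tau>0$, define $n\times N$ matrices by their rows:
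$$\Delta_{(k,L)}=\mathbf 1_{\{k\}}-\frac{\mathbf 1}{q^2},\qquad Z_{(k,L)}=[k\notin L]\Big(\mathbf 1_{\{k\}}-\frac{\mathbf 1_L}{q}\Big)+\tau\Big(\frac{\mathbf 1}{q}-\mathbf 1_L\Big).$$
Here $\mathbf 1_L$ is an indicator row, and $[k\notin L]$ is one or zero according as the condition holds or fails. All rows sum to zero. Row $(k,L)$ of $Z$ is negative on $L$ and positive elsewhere.

The affine group is doubly transitive on points and preserves this construction. Hence $\Delta^T\Delta$, $\Delta^TZ$ and $Z^TZ$ are multiples $\alpha_1\Pi,\alpha_2\Pi,\alpha_3\Pi$ of the orthogonal projection $\Pi$ onto $\mathbf 1^\perp$. At $\tau=0$, their traces divided by $n$ are $1-q^{-2}$, $1-q^{-1}$ and $1-q^{-2}$. Thus, for small $\tau$,
$$\alpha_1\alpha_3/\alpha_2^2-1=2/q+1/q^2+O(\tau)<\rho^2.$$

Put $R=(\alpha_1/\alpha_2)Z-\Delta$ and $P=I+(R\Delta^T+\Delta R^T)/\alpha_1$. We have $\Delta^TR=0$ and $R^TR=\alpha_1(\alpha_1\alpha_3/\alpha_2^2-1)\Pi$. It follows that
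$$P\Delta=(\alpha_1/\alpha_2)Z,\qquad\|P-I\|<\rho .$$

Let $Q$ permute the coordinates by fixing $k$ and cycling through all $q(q+1)$ lines. Put $P_s=Q^sPQ^{-s}$. Since $Q\Delta=\Delta$, the matrix $P_s\Delta$ is a positive multiple of $Q^sZ$. Every point lies on the same number of lines. Therefore $\sum_s\mathrm{sgn}(P_s\Delta)$, taken over one cycle, has identical columns.

**Step 2: A solution that stays away from the optimum.** Let $P(t)$ hold each $P_s$ for a time $T_0$, with linear transitions of length $\varepsilon T_0$. Set
$$H(t)^{-1}=\tfrac12(\psi^{-1}+\Psi^{-1})P(t),$$
so that $\psi I\le H\le\Psi I$.

Let $\mathbf y^0$ be the zero-sum configuration whose edge differences are the columns of $\varepsilon\Delta$. Choose a small closed ball around $\mathbf y^0$, excluding zero, on which the plateau signs are those of $P_s\Delta$ and the power terms are $O(\varepsilon^{1-2p})$.

While the state is in this ball, the plateau signum terms of the two edges at each node cancel over a period, by Step 1. The displacement caused by the coupling in one period is therefore $O(\varepsilon^{1-2p}T_0)$.

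Solve (3) from $\mathbf y^0$, one period at a time. Take $w=0$ in the first period. In each later period, take the constant drift that cancels the coupling displacement of the preceding period. This drift has zero sum and size $O(\varepsilon^{1-2p})$, which is at most $\omega$ for small $\varepsilon$.

At the end of each period, $\mathbf y-\mathbf y^0$ equals that period's coupling displacement. Within a period, the state moves by $O(T_0)$. For small $T_0$, induction keeps it in the ball forever. Lemma 4(b) completes the proof. ∎

## V. Verification by an Analytical Example

The following example shows that the componentwise algorithm also fails when the hypotheses of [6, Theorem 2] are imposed along the solution. The costs are smooth, and $\partial_t\nabla f_i$ vanishes at the agents' states.

Take $N=2$, $a_{12}=1$, $n=3$ and any $\mu,c>0$. In the positive orthant, the componentwise coupling is $\phi=\nabla\Lambda+\Gamma\nabla B$, where
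$$\Lambda=\mu\sum_kz_k,\qquad B=\sum_k\frac{z_k^{2-2p}}{2-2p},\qquad\Gamma=Ke^{\|z\|^{2p}}.$$
The three gradients are positive multiples of $\mathbf 1$, $(z_k^{1-2p})_k$ and $z$. They are independent at $z=(1,2,3)$, because $t^{1-2p}$ is strictly concave. Thus $(\Lambda,B,\Gamma)$ are local coordinates near that point, where they take values $(\Lambda_0,B_0,\Gamma_0)$.

For small $\varepsilon>0$ and any $\sigma>0$, define a closed curve $z(t)$ by
$$B=B_0+\varepsilon\cos\sigma t,\quad\Gamma=\Gamma_0+\varepsilon\sin\sigma t,\quad\Lambda=\Lambda_0-\varepsilon\Gamma_0\cos\sigma t-\tfrac{\varepsilon^2}{4}\sin2\sigma t .$$
Along it,
$$\phi(z)^T\dot z=\dot\Lambda+\Gamma\dot B=-\sigma\varepsilon^2/2<0 .$$
Such loops are the classical consequence of a nonintegrable one-form, an idea going back to Carathéodory [14].

Lemma 3(b) gives a smooth periodic SPD matrix $H(t)$ with $H\dot z/2=-\phi(z)$. Increasing $\sigma$ scales $H$ down, so the gain condition $c\ge\Psi/(4\lambda_2)$ of [6] can be met. Put
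$$x_1=-x_2=z/2,\qquad b_i(t)=H(0)x_i(0)+\int_0^t\dot Hx_i\,d\tau .$$
Then $x^*\equiv0$, $s_i\equiv0$ and $\partial_t\nabla f_i(x_i(t),t)\equiv0$, and (1) holds. The gain condition on $\mu$ in [6] is satisfied with a zero bound on $\partial_t\nabla f_i$. Nevertheless, the agents cycle forever without reaching the optimum.

## VI. Conclusion

This paper classifies the couplings under which ZGS optimization withstands arbitrary changes of curvature in dimension at least three. They are the rescaled linear couplings for a shared Hessian and the linear couplings for distinct Hessians. The normalization in [6] therefore repairs a failure of the algorithm itself, and its direction is the only tolerant choice up to a fixed SPD matrix.

The classification in the plane and the boundary case $\kappa=3+2\sqrt2$ are not settled here. Neither is the exact critical condition number of the full componentwise algorithm on a given graph when $n\ge3$. Theorems 3 and 4 place it between $(\sqrt n+1)/(\sqrt n-1)$ and $3+2\sqrt2$.
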